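# ON THE HIGHEST ORDER OF NEWTON-TYPE METHODS WITH A GIVEN NUMBER OF FACTORIZATIONS AND LINEAR SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the highest order that a method for $N$ nonlinear equations can reach with $k$ matrix factorizations and $m\le N$ linear solves. Matrices and right-hand sides may be linear combinations of any number of function values and derivatives, and the results may be processed by arbitrary measurable, even random, rules. We assume that matrices are used only through solves and that the method receives at most $N$ vectors in all; this limit cannot be raised to $N+1$. The highest order is then the maximum of $(m_1+1)\cdots(m_k+1)$ over $m_1+\cdots+m_k=m$, and a method can exceed it only on a null set of polynomial systems of any given degree $D\ge2$. The same bound holds for arbitrary linear information, if at most $N^2/500$ numbers are received and each matrix depends on at most $N^3/500$ functionals. For deterministic methods of the latter kind we also obtain a dimension-free lower error bound under the Kantorovich hypotheses, and the best efficiency index in high dimension.

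*2020 Mathematics Subject Classification*: 65H10, 65J15, 65Y20.
*Key words and phrases*: Newton-type method, two-step method, efficiency index, maximal order, factorization, lower bound.

## 1. Introduction

Let $x^\star$ be a solution of

$$F(x)=0,\qquad F:\mathbb R^N\to\mathbb R^N,\tag{1.1}$$

at which $F'(x^\star)$ is invertible. We ask how much accuracy a given amount of linear algebra can produce.

Newton's method has order two and needs one factorization and one solve. If the factorization is kept for $m$ solves, the order is $m+1$ (Traub [15], Shamanskii [13]; see Brent [4] for the choice of $m$). Ezquerro and Hernández [7] derived further third order methods from Chebyshev's method. Argyros and Hilout [1] embedded them in a family which, without its nondifferentiable term, reads

$$y_n=x_n-A_n^{-1}F(x_n),\qquad x_{n+1}=x_n-A_n^{-1}\bigl(\beta F(x_n)+\gamma F(x_n+\alpha(y_n-x_n))\bigr).\tag{1.2}$$

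In (1.2) the matrix and the combination of function values are free, while the linear algebra is fixed at one factorization and two solves. Could a better choice give a higher order? For $N=1$ Ostrowski's method gets order four from the same operations.

The known barriers count other resources. The Kung–Traub problem [11], the bounds of Brent, Winograd and Wolfe [5], and Castro Marín's recent proof of the Cordero–Torregrosa conjecture for systems [6] count evaluations. So do the oracle bounds of convex optimization [2], [12]. Woźniakowski [17] bounds the order for prescribed information, and Kung [10] counts scalar multiplications. We know of no earlier barrier for methods that may use any number of evaluations and pay only for linear algebra.

We consider the following *factor-and-solve methods* (FSM). Given $x_0$, a method performs finitely many operations and returns a point $\hat x$. Each operation, and $\hat x$, may depend in any way on $x_0$ and on the earlier answers.

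- **Read.** Choose an affine map $F\mapsto b(F)\in\mathbb R^d$. The answer is $b(F)$.
- **Factorization.** Choose an affine map $F\mapsto B(F)\in\mathbb R^{d\times d}$. The matrix is stored, and there is no answer.
- **Solve.** Choose a stored $B$ and an affine $b$. The answer is $B(F)^{-1}b(F)$, or "singular".

The answers must be limited, since a method that reads a whole Jacobian can eliminate by hand. We assume one of two conditions on every run.

$(\mathcal C_1)$ We have $d=N$. Each $b(F)$ and each column of $B(F)$ has the form $c+\lambda(F)$, where the linear functional $\lambda$ is applied to every component of $F$. There are at most $N$ reads and solves together.

$(\mathcal C_2)$ The sizes $d$ of all reads and solves add up to at most $N^2/500$. The linear part of each map $F\mapsto B(F)$ has rank at most $N^3/500$.

Condition $(\mathcal C_1)$ allows all linear combinations of values, derivatives, divided differences and integrals. Condition $(\mathcal C_2)$ also allows transposes, splittings and block matrices. A run may consist of several iterations, so memory is permitted within these limits.

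Let $m_i$ be the number of solves made after the $i$th factorization and before the next one. A method has *type* $(p,s)$ if every run has at most $s$ operations and $\prod_i(m_i+1)\le p$. With at most $k$ factorizations and $m$ solves we may take $p$ equal to

$$P(k,m)=\max\{(m_1+1)\cdots(m_k+1): m_i\in\mathbb Z_{\ge0},\ m_1+\cdots+m_k\le m\}.\tag{1.3}$$

Our main result is that, under $(\mathcal C_1)$ or $(\mathcal C_2)$, the order is at most $P(k,m)$. In particular it is at most $m+1$ with one factorization, and at most $2^m$ with any number of them.

Section 2 gives a worst-case lower bound under the Kantorovich hypotheses. It uses the classical device of modifying the equation without changing the answers already given [5], [12], [17]. The new point is that each factorization can be made inexact in a way that all later answers fail to repair. Section 3 proves the order bound for almost every polynomial system. Sharpness, the efficiency index and examples are in Section 4. Two lemmas are proved in the Appendix.

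## 2. Semilocal lower bounds for (FSM)

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $s_j$ for the $j$th largest singular value. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^N\to\mathbb R^N$ of degree at most $D$, where $D\ge2$. Under $(\mathcal C_2)$, $\mathcal P$ may also be the subspace of gradients.

Fix a deterministic method of type $(p,s)$ satisfying $(\mathcal C_1)$ or $(\mathcal C_2)$, and put $x_0=0$. Let $0<\varepsilon\le1$, $M\ge1$, and let $\bar F\in\mathcal P$ and $A=\bar F'(0)$ satisfy

$$\bar F(0)=0,\quad \|A^{\pm1}\|\le M,\quad \|\bar F''(x)\|\le M,\quad \|\bar F'(x)-A\|\le\frac1{4M}\quad(|x|\le\varepsilon).\tag{2.1}$$

Give $\mathcal P$ the Euclidean norm

$$\|H\|_\varepsilon^2=\varepsilon^{-2}|H(0)|^2+\sum_{j=1}^D|H^{(j)}(0)/j!|^2 .$$

For $|x|\le\varepsilon$ we have $\|H'(x)\|,\|H''(x)\|\le C_D\|H\|_\varepsilon$. Hence there is $\rho=\rho(M,D)\in(0,1/8]$ such that $\|F-\bar F\|_\varepsilon\le2\rho$ implies $|F(0)|\le\varepsilon/(4M)$ and $\|F'(x)-A\|\le1/(2M)$ for $|x|\le\varepsilon$. By the contraction principle, such an $F$ has exactly one zero $z(F)$ in this ball. It depends continuously on $F$, and

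$$|z(F)|\le\varepsilon/2,\qquad |y-z(F)|\le2M|F(y)|\quad(|y|\le\varepsilon).\tag{2.2}$$

For a subspace $I\subset\mathcal P$ set

$$\sigma(I,x)=s_r\bigl(I\ni H\mapsto H(x)\bigr),\qquad r=\lceil N/3\rceil .$$

This number increases with $I$ and is $C_D$-Lipschitz on $|x|\le\varepsilon$. It measures how far perturbations from $I$ can move a zero at $x$.

We use the following terms, where $I_0,J_0$ are subspaces of the scalar polynomials of degree at most $D$.

| | under $(\mathcal C_1)$ | under $(\mathcal C_2)$ |
|---|---|---|
| $I\subset\mathcal P$ is *admissible* | $I=I_0^N$, $\operatorname{codim}I_0\le N$ | $\operatorname{codim}I\le N^2/500$ |
| $J\subset\mathcal P$ is a *matrix kernel* | $J=J_0^N$, $\operatorname{codim}J_0\le N$ | $\operatorname{codim}J\le N^3/500$ |
| a subspace $V\subset\mathbb R^N$ is *large* | $V=\mathbb R^N$ | $\dim V\ge N/3$ |

For $I=I_0^N$, all $N$ singular values of $H\mapsto H(x)$ equal $\sup\{|g(x)|:g\in I_0,\ \|g\|_\varepsilon\le1\}$.

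Given $\kappa>0$, call a matrix kernel $J$ *$\mu$-inexact at $x$* if, for every admissible $I$ and every large $V$, there is a unit vector $v\in V$ such that

$$\max\{\sigma(I\cap J,x),\sigma(I\cap J,y)\}\ge\kappa\mu\tau\quad\text{whenever } 0<\tau\le\kappa\mu,\ |y-x-\tau v|\le\kappa\tau.\tag{2.3}$$

The first lemma is proved in the Appendix.

**LEMMA 2.1.** *There is $\kappa\in(0,1/100]$, depending only on $N$ under $(\mathcal C_1)$ and equal to $1/100$ under $(\mathcal C_2)$, such that the following holds for $|a|\le\varepsilon$ and every large $V$.*

(a) *For each admissible $I$ there is a unit vector $v\in V$ with $\max\{\sigma(I,a),\sigma(I,y)\}\ge\kappa\tau$ whenever $0<\tau\le\varepsilon$ and $|y-a-\tau v|\le\kappa\tau$.*

(b) *For each matrix kernel $J$ and $0<\mu\le\varepsilon$ there is $w\in V$, $|w|\le1$, such that $J$ is $\mu$-inexact at every $x$ with $|x-a-\mu w|\le\kappa\mu$.*

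From now on $0<t\le t_0$, where $t_0\le\min\{1/2,\rho/(3M),1/(4C_D)\}$ is small enough in terms of $M,D,\kappa$.

**LEMMA 2.2.** *Let $\|F-\bar F\|_\varepsilon\le\rho$, let $I$ be admissible, and let $\sigma(I,z(F))\ge\delta$, where $0<\delta\le\varepsilon$. There is a large $V$ such that for each $v\in V$, $|v|\le1$, some $F_v\in F+I$ satisfies*

$$\|F_v-F\|_\varepsilon\le2Mt,\qquad |z(F_v)-z(F)-t\delta v|\le\kappa t\delta/4 .$$

*Proof.* Put $z=z(F)$. Let $U$ be spanned by the left singular vectors of $I\ni H\mapsto H(z)$ with singular values at least $\delta$. Then $V=F'(z)^{-1}U$ is large. Choose $H\in I$ with $H(z)=-\delta F'(z)v$ and $\|H\|_\varepsilon\le\|F'(z)\|\le2M$. For $F_v=F+tH$ and $y=z+t\delta v$ we get

$$F_v(y)=[F(y)-F'(z)(y-z)]+t[H(y)-H(z)].$$

Thus $|F_v(y)|\le C(M,D)t^2\delta$, and (2.2) gives the claim. ∎

Number the operations $0,1,\dots$. A *history* of length $n$ is the record of the first $n$ operations and answers for some $F\in\mathcal P$. It determines operation $n$. We attach to it affine spaces $\mathcal P=L_0\supset\cdots\supset L_n$ as follows. A read with answer $y$ imposes $b(F)=y$, and a solve with answer $y$ imposes

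$$B(F)y=b(F).$$

A factorization or the answer "singular" imposes nothing. The direction space $I_n$ of $L_n$ is admissible.

Call the history *regular* if "singular" occurs at an operation $j$ only when $\det B$ vanishes on all of $L_j$. The maps producing a regular history are those $F\in L_n$ at which the matrices of the other solves are invertible. This set $L_n^\circ$ is nonempty and is the complement of the zero set of a polynomial. So it is open, dense and of full measure in $L_n$.

Set $\theta=\kappa t^2/2$, and define along each history the decreasing scalar sequence

$$\delta_0=\varepsilon/2,\qquad \delta_{n+1}=\begin{cases}\theta\delta_j\delta_n&\text{if operation $n$ solves with the matrix of operation $j$,}\\ \theta\delta_n&\text{otherwise.}\end{cases}\tag{2.4}$$

**LEMMA 2.3.** *We have $\delta_n\ge(\theta^s\varepsilon/2)^p$ for $n\le s$.*

*Proof.* Write $\delta_n=\theta^{e_n}(\varepsilon/2)^{p_n}$, with $e_0=0$ and $p_0=1$. A solve adds $(e_j+1,p_j)$ to $(e_n,p_n)$, and any other operation adds $(1,0)$. By induction $e_n\le np_n$. Moreover, $p_j$ is at most the exponent at the latest factorization. So the $m_i$ solves following a factorization multiply the exponent by at most $m_i+1$, and $p_n\le p$. ∎

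Fix a regular history of length $n$. If operation $j$ is a factorization, let $J_j$ be the kernel of the linear part of its map $B$. Call $F\in L_n$ *hard* if

- $\|F-\bar F\|_\varepsilon\le\rho$ and $\sigma(I_n,z(F))>\delta_n$;
- $J_j$ is $t\delta_j$-inexact at $z(F)$ for every factorization $j<n$.

Constant perturbations show that $\sigma(\mathcal P,x)\ge\varepsilon$. Hence for $n=0$ every $F$ with $\|F-\bar F\|_\varepsilon\le\rho$ is hard.

Write $\dot b$ for the linear part of $b$. Let $I_n'$ be $I_n\cap\ker\dot b$ if operation $n$ is a read, $I_n$ if it is a factorization, and $I_n\cap\ker\dot b\cap J_j$ if it solves with the matrix of operation $j$. Whatever the answer is,

$$I_n'\subset I_{n+1}.\tag{2.5}$$

Let $T_n$ be the set of $F\in L_n$ with $\|F-\bar F\|_\varepsilon\le2\rho$ and $\sigma(I_n',z(F))>\delta_{n+1}$. For a factorization we require in addition that $J_n$ be $t\delta_n$-inexact at all points within $\kappa t\delta_n/2$ of $z(F)$.

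**LEMMA 2.4.** *If $F\in L_n$ is hard, then $T_n$ contains a nonempty open subset of $L_n$ whose members $\tilde F$ satisfy*

$$\|\tilde F-F\|_\varepsilon\le3Mt,\qquad |z(\tilde F)-z(F)|\le2t\delta_n .$$

*Proof.* Take $V$ from Lemma 2.2 for $I_n$ and $\delta_n$. Put $a=z(F)$ and $\tau=t\delta_n$.

For a read, take $v$ from Lemma 2.1(a), applied to $I_n'$. At one of the points $z(F)$, $z(F_v)$ we have $\sigma(I_n',\cdot)\ge\kappa t\delta_n>\delta_{n+1}$.

For a solve, the space $I_n\cap\ker\dot b$ is admissible, and $\tau\le t\theta\delta_j\le\kappa t\delta_j$. Take $v$ from (2.3) with $\mu=t\delta_j$. At one of the points $z(F)$, $z(F_v)$ we have $\sigma(I_n',\cdot)\ge\kappa t^2\delta_j\delta_n>\delta_{n+1}$. In both cases the strict inequality persists on a neighbourhood in $L_n$.

For a factorization, take $w$ from Lemma 2.1(b) with $\mu=\tau$. Every $\tilde F$ near $F_w$ has $|z(\tilde F)-a-\tau w|\le\kappa\tau/2$, which gives the required inexactness. Also $\sigma(I_n,z(\tilde F))\ge\delta_n-2C_Dt\delta_n>\delta_{n+1}$. ∎

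Consider now the Kantorovich hypotheses [9]

$$|F'(x_0)^{-1}F(x_0)|\le\eta,\qquad \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le K|x-y|,\qquad h=K\eta\le1/2.\tag{2.6}$$

**THEOREM 2.5.** *Let $K,\eta>0$ and $h=K\eta\le1/2$. Let a deterministic method of type $(p,s)$, $s\ge1$, satisfy $(\mathcal C_1)$ or $(\mathcal C_2)$. Then there is a quadratic map $F$ satisfying* (2.6) *whose solution $x^\star$ nearest to $x_0$ obeys*

$$|\hat x-x^\star|\ge\frac1K\left(\frac h{(Cs)^{3s}}\right)^{p}.\tag{2.7}$$

*Under $(\mathcal C_1)$, $C$ depends only on $N$. Under $(\mathcal C_2)$, $C$ is absolute, and $F$ can be the gradient of a cubic polynomial which is strongly convex on $|x-x_0|\le1/K$.*

*Proof.* After a translation and a dilation, $x_0=0$ and $K=1$. Take $D=2$, $\bar F(x)=x$, $M=1$, $\varepsilon=h$ and $t=t_0/(s+1)$. Under $(\mathcal C_2)$ let $\mathcal P$ consist of gradients.

If $\|F-\bar F\|_\varepsilon\le2\rho\le1/4$, then $\|F'(0)^{-1}\|\le2$, $|F(0)|\le h/4$ and $\|F''\|\le1/2$, so (2.6) holds. Also $\|F'(x)-\mathrm{Id}\|\le3/4$ for $|x|\le1$. This gives $x^\star=z(F)$ and the convexity assertion.

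Start with $F_0=\bar F$. Given a regular history of length $n$ and a hard $F_n\in L_n$, choose $F_{n+1}\in L_n^\circ$ in the open set of Lemma 2.4. If operation $n$ is a solve and $\det B\not\equiv0$ on $L_n$, choose it with $\det B(F_{n+1})\ne0$. Its answer extends the history regularly.

The map $F_{n+1}$ is hard. Indeed, it is within $3st\le\rho$ of $\bar F$, and the condition on $\sigma$ follows from (2.5). After a factorization $j$ the zero moves in total by at most

$$\sum_{i>j}2t\delta_i\le4t\theta\delta_j\le\kappa t\delta_j/2,$$

so $J_j$ stays inexact.

Suppose the method stops after $n$ operations. By Lemma 2.2 and the density of $L_n^\circ$, two maps in $L_n^\circ$, both within $2\rho$ of $\bar F$, have zeros more than $2t\delta_n/3$ apart. They yield the same $\hat x$. For one of them the error exceeds $t\delta_n/3$, and Lemma 2.3 gives (2.7). ∎

## 3. The order of (FSM) for almost every equation

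The equation in Theorem 2.5 depends on $h$, whereas the order of a method refers to a fixed equation. We therefore show that most equations are hard.

In this section the rules of a method are Borel functions. A *randomized* method may also use a random seed independent of $F$. In the two lemmas the method is deterministic and the notation is that of Section 2. We append reads with $b=0$, which change no space $L_n$, so that every run has exactly $s$ operations.

For an affine space $L\subset\mathcal P$, let $\nu_L$ be the probability measure on $L$ with density proportional to $\exp(-\|F-\bar F\|_\varepsilon^2/2)$. The next lemma is proved in the Appendix.

**LEMMA 3.1.** *Let $E\subset\mathcal P$ be a Borel set, $\zeta\ge0$ and $n\le s$. Suppose that the space $L$ of every regular history of length $n$ satisfies*

$$\int_{E\cap L}|q|\,d\nu_L\le\zeta\int_L|q|\,d\nu_L\tag{3.1}$$

*for all polynomials $q$ on $L$ with $\deg q\le\operatorname{codim}L$. Then $\nu_{\mathcal P}(E)\le\zeta$.*

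With $\zeta=0$ it follows that almost every $F$ has a regular history.

**LEMMA 3.2.** *For every $\zeta>0$ there is $c>0$, depending only on $\zeta,N,D,M,p,s$, such that*

$$\nu_{\mathcal P}\{F:\|F-\bar F\|_\varepsilon\le\rho,\ |\hat x-z(F)|\le c\varepsilon^p\}\le\zeta .$$

*Proof.* For a regular history of length $n<s$, let $Z\subset L_n$ be the set of hard maps outside $T_n$. For $n=s$, let $Z$ be the set of hard maps with $|z(F)-\hat x|\le t\delta_s/3$, where $\hat x$ is the output for this history. By Lemma 2.4 in the first case and Lemma 2.2 in the second, $Z$ contains no ball of $L_n$ of radius $4Mt$.

The set $Z$ is defined by one of finitely many first order formulas over $\mathbb R$. The subspaces, $\bar F$, $\hat x$ and all scalars enter only as parameters. By the Tarski–Seidenberg theorem [3], $Z$ is described by the signs of nonzero polynomials on $L_n$ whose product $f$ has degree bounded in terms of $N,D,s$.

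These signs are constant on any ball missing $\{f=0\}$. So $Z$ lies within distance $4Mt$ of $\{f=0\}$. By Wongkew's theorem [16], the points of a unit ball within distance $R$ of the zero set of a nonzero polynomial have volume $O(R)$, with a constant depending only on the dimension and the degree. Hence $\nu_{L_n}(Z)\le C_1t$.

All norms on the polynomials of degree at most $\dim\mathcal P$ are equivalent, and $\nu_{L_n}$ is a standard Gaussian measure. For such polynomials $q$ we therefore have

$$\int_Z|q|\,d\nu_{L_n}\le(C_1t)^{1/2}\|q\|_{L^2(\nu_{L_n})}\le C_2t^{1/2}\int_{L_n}|q|\,d\nu_{L_n},$$

where $C_2=C_2(N,D,M,s)$.

Let $E_n$ be the Borel set of maps whose history of length $n$ is regular and which belong to the corresponding $Z$. Since $E_n\cap L_n^\circ\subset Z$, Lemma 3.1 gives $\nu_{\mathcal P}(E_n)\le C_2t^{1/2}$. Fix $t\le t_0$ with $(s+1)C_2t^{1/2}\le\zeta$.

Let $\|F-\bar F\|_\varepsilon\le\rho$, let $F$ have a regular history, and suppose $F\notin E_0\cup\cdots\cup E_s$. By induction and (2.5), $F$ is hard at every stage. Hence its error exceeds $t\delta_s/3\ge(t/3)(\theta^s/2)^p\varepsilon^p$. ∎

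**THEOREM 3.3.** *Let a Borel method, possibly randomized, satisfy $(\mathcal C_1)$ or $(\mathcal C_2)$ and use at most $k$ factorizations and $m$ solves. Let $D\ge2$. Then for almost every polynomial map $F$ of degree at most $D$, and every zero $x^\star$ of $F$ with $F'(x^\star)$ invertible, the quotient*

$$\frac{|\hat x-x^\star|}{|x_0-x^\star|^{P(k,m)}}\tag{3.2}$$

*does not tend to zero as $x_0\to x^\star$ (in probability, for a randomized method). Under $(\mathcal C_2)$ the same holds for almost every gradient map of degree at most $D$.*

*Proof.* The method has type $(p,s)$ with $p=P(k,m)$ and $s=k+N^2$. Let $\mathcal P_0=\{\Phi\in\mathcal P:\Phi(0)=0\}$. We describe a map together with a zero by writing $F=\Phi(\cdot-x^\star)$. The smooth map $(\Phi,x^\star)\mapsto F$ acts between spaces of equal dimension, so it takes null sets to null sets. It thus suffices to show that the pairs with $\Phi'(0)$ invertible for which (3.2) tends to zero form a null set $\mathcal E$.

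Fix $\bar F\in\mathcal P_0$ with $\bar F'(0)$ invertible. Then (2.1) holds for some $M$ and all small $\varepsilon$. The map $(\Phi,u)\mapsto\Phi(\cdot-u)$ is a local diffeomorphism at $(\bar F,0)$. Hence there are a bounded neighbourhood $\mathcal N$ of $\bar F$ in $\mathcal P_0$ and $c_0\in(0,1)$ with the following property. For all small $\varepsilon$, on the set $\Phi\in\mathcal N$, $|u|\le c_0\varepsilon$, this map is injective, its Jacobian is bounded away from zero independently of $\varepsilon$, and $\|\Phi(\cdot-u)-\bar F\|_\varepsilon\le\rho$.

Take $\zeta$ and $c$ as in Lemma 3.2. Fix $x_0$ and the seed, move the origin to $x_0$, and put $u=x^\star-x_0$. On the ball $\|F-\bar F\|_\varepsilon\le\rho$, Lebesgue measure in the coefficients is comparable to $\varepsilon^N\nu_{\mathcal P}$. So the pairs $(\Phi,u)$ as above with error at most $c\varepsilon^p$ have measure $O(\zeta\varepsilon^N)$.

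Let $\varphi_\varepsilon(\Phi,x^\star)$ be the probability of an error at most $c\varepsilon^p$ when $x_0$ is uniform in $|x_0-x^\star|\le c_0\varepsilon$. Integrating over $x_0$ and the seed, we find for each ball $U\subset\mathbb R^N$ that

$$\int_{\mathcal N\times U}\varphi_\varepsilon\le C_3\zeta,$$

with $C_3$ independent of $\varepsilon$ and $\zeta$. On $\mathcal E$ we have $\varphi_\varepsilon\to1$ as $\varepsilon\to0$. By Fatou's lemma, $\mathcal E\cap(\mathcal N\times U)$ has outer measure at most $C_3\zeta$. Since $\zeta$ is arbitrary, this set is null. Countably many such sets cover $\mathcal E$. ∎

## 4. Special cases and applications

**APPLICATION 4.1** (The bound is attained). The Traub–Shamanskii method factorizes $F'(u)$ at the current point $u$, and then makes $m_i$ steps $x^+=x-F'(u)^{-1}F(x)$, for $i=1,\dots,k$. It satisfies $(\mathcal C_1)$ if $m\le N$, and $(\mathcal C_2)$ if $1\le m\le N/500$.

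We recall the classical estimate. Assume (2.6) with $h\le1/16$, so that $|x_0-x^\star|\le2\eta$. If $|x-x^\star|\le|u-x^\star|\le2\eta$, then $\|F'(u)^{-1}F'(x_0)\|\le4/3$ and

$$|x^+-x^\star|\le\tfrac43K\bigl(|u-x^\star|+\tfrac12|x-x^\star|\bigr)|x-x^\star|\le2K|u-x^\star|\,|x-x^\star|.$$

With $p=\prod_i(m_i+1)$, induction gives

$$2K|\hat x-x^\star|\le(2K|x_0-x^\star|)^p\le(4h)^p.\tag{4.1}$$

Thus the exponent in (2.7) is exact. In the stated ranges of $m$, *the highest order is exactly $P(k,m)$.*

Now let a solve, including its right-hand side, cost $1$. Let a factorization, including the formation of its matrix, cost $\omega>0$. Let a read cost any $\omega_0>0$, however small. Put

$$E(\omega)=\max_{m\ge1}\,(m+1)^{1/(m+\omega)}.$$

**THEOREM 4.2.** *Fix $0<h\le1/16$, and let $\ell=\log\log(1/(K\Delta))$. Suppose a deterministic method satisfying $(\mathcal C_2)$ has cost at most $W$, and error at most $\Delta$ for all quadratic maps satisfying* (2.6). *Then, as $\Delta\to0$,*

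$$W\ge\frac{\ell}{\log E(\omega)}-O(\log\ell),$$

*uniformly in $N$. The Traub–Shamanskii method reaches this accuracy for all maps satisfying* (2.6) *at cost $\ell/\log E(\omega)+O(1)$. It satisfies $(\mathcal C_2)$ once $N$ exceeds a constant multiple of $\ell$.*

*Proof.* Since $m_i+1\le E(\omega)^{m_i+\omega}$, the method has type $(p,s)$ with $p=E(\omega)^W$ and $s=O(W+1)$. Taking logarithms twice in (2.7) yields

$$\ell\le W\log E(\omega)+O(\log(W+2)).$$

If $W\ge\ell/\log E(\omega)$ there is nothing to prove. Otherwise the last term is $O(\log\ell)$. For the upper bound, use (4.1) with every $m_i$ equal to a maximizer in the definition of $E(\omega)$. ∎

The maximum is attained at $m=2$ exactly when

$$0.709\ldots=\frac{\log(4/3)}{\log(3/2)}\le\omega\le\frac{\log(27/16)}{\log(4/3)}=1.818\ldots$$

In particular $E(1)=\sqrt[3]3$. So for $\omega=1$ the index of the two-step methods in [1], [7] is the best possible in the setting of Theorem 4.2.

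**EXAMPLE 4.3.** Consider one step of (1.2), with $A_n$ any linear combination of derivatives or divided differences at points depending only on $x_n$. Condition $(\mathcal C_1)$ holds for every $N\ge2$, so the order is at most three. This remains true if $\alpha,\beta,\gamma$ depend on the first correction and the two corrections are combined by any Borel rule.

For $N=1$ it is false. With $u=F(x)/F'(x)$ and $v=F(x-u)/F'(x)$, Ostrowski's point $x-u-uv/(u-2v)$ has order four. Jarratt's method [8] keeps order four for systems by using a second factorization, and Theorem 3.3 shows that with two solves this cannot be avoided.

**EXAMPLE 4.4.** The scheme

$$y=x-F'(x)^{-1}F(x),\qquad \hat x=y-\left(1+\frac{|F(y)|^2}{|F(x)|^2}\right)F'(y)^{-1}F(y)$$

has order five for $N=1$. Weights of this kind were proposed for systems in [14]. The scheme uses two factorizations, two solves and two reads. For $N\ge4$ its order is therefore at most $P(2,2)=4$ on almost every quadratic system, and no other Borel weight formed from $F(x)$ and $F(y)$ does better.

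**EXAMPLE 4.5.** The Levenberg–Marquardt correction $y$ solves

$$u-F'(x)y=-F(x),\qquad F'(x)^{\mathsf T}u+\lambda y=0.$$

This is one factorization and one solve of size $2N$, so it is covered by $(\mathcal C_2)$ for large $N$. Krylov, Broyden and Anderson steps require only reads, apart from solves with a preconditioner. Within the limits of $(\mathcal C_2)$ they cannot raise the order above $P(k,m)$.

**REMARK 4.6.** (a) In $(\mathcal C_1)$, the limit $N$ cannot be replaced by $N+1$. Reading $F(x_0)$ and the $N$ columns of $F'(x_0)$ gives Newton's step with $k=m=0$, whereas $P(0,0)=1$.

(b) Some limit on sizes is also needed in $(\mathcal C_2)$. With all derivatives taken at $x_0$, consider the linear system

$$F'y+\tfrac12F''Y=-F,\qquad F\otimes y+(F'\otimes\mathrm{Id})Y=0$$

in $N+N^2$ unknowns. Its component $y$ is Halley's correction, so one solve of this size has order three.

## Appendix

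*Proof of Lemma 2.1 under $(\mathcal C_1)$.* We write $X$ for the variable of a polynomial.

(a) The affine functions form a space of dimension $N+1$. So $I_0$ contains some $g=\varepsilon c+\langle u,X-a\rangle$ with $c^2+|u|^2=1$, and $\|g\|_\varepsilon\le3$. If $|c|\ge1/2$, then $|g(a)|\ge\tau/2$ and any $v$ will do. Otherwise take $v=u/|u|$. Then $|g(y)-g(a)|\ge(1-\kappa)\tau/2$, which suffices.

(b) For a symmetric matrix $Q$ of size $N+1$, put

$$q_Q(w)=\tilde w^{\mathsf T}Q\tilde w,\qquad \tilde w=(1,w),\qquad g_Q=\mu^2q_Q((X-a)/\mu).$$

Then $\|g_Q\|_\varepsilon\le4|Q|$. The matrices with $g_Q\in J_0$ contain a subspace $Y$ of codimension $N$. We claim that for some $|w|\le1$ the map

$$j_w:Y\to\mathbb R^{N+1},\qquad Q\mapsto(q_Q(w),\nabla q_Q(w)),$$

is onto.

The vector $j_wQ$ is an invertible linear function of $Q\tilde w$. If $j_w$ is not onto, then $Y^\perp$ contains $\tilde wu^{\mathsf T}+u\tilde w^{\mathsf T}$ for some $u\ne0$. This is a nonzero quadratic form with the linear factor $\tilde w$. A nonzero quadratic form has at most two linear factors up to scalars. Hence the pairs $(w,[R])$ with $0\ne R\in Y^\perp$ and $\tilde w$ a factor of $R$ form a semialgebraic set with finite fibres over the projective space of $Y^\perp$. Its dimension is at most $N-1$, so it cannot project onto the ball $|w|\le1$. The claim follows.

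By compactness of the Grassmannian, we can choose $w$ with $s_{N+1}(j_w)\ge2c_N$, where $c_N>0$ depends only on $N$. Let $w'=(x-a)/\mu$, so that $|w'-w|\le\kappa$. For small $\kappa$, the map $j_{w'}$ has a linear right inverse of norm at most $1/c_N$.

Let $I=I_0^N$ be admissible. The range of the right inverse has dimension $N+1$, so there is a quadratic $g\in I_0\cap J_0$ with

$$g(x)=\mu^2c,\qquad \nabla g(x)=\mu u,\qquad c^2+|u|^2=1,\qquad \|g\|_\varepsilon\le4/c_N.$$

If $|c|\ge1/2$, then $|g(x)|\ge\mu\tau/2$. Otherwise take $v=u/|u|$. As $\tau\le\kappa\mu$, for small $\kappa$ we get

$$|g(y)-g(x)|\ge(1-\kappa)\mu\tau/2-4\tau^2/c_N\ge\mu\tau/4.$$

In both cases (2.3) holds if also $\kappa\le c_N/32$. ∎

*Proof of Lemma 2.1 under $(\mathcal C_2)$.* Let $S$ be the orthogonal projection onto symmetric tensors, and let $e_1,\dots,e_N$ be the standard basis. For unit vectors $u,v,w$ with mutual inner products $c_1,c_2,c_3$ we have

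$$|S(u\otimes v)|^2\ge\tfrac12,\qquad |S(u\otimes v\otimes w)|^2=\tfrac16(1+c_1^2+c_2^2+c_3^2+2c_1c_2c_3)\ge\tfrac16.\tag{A.1}$$

For a symmetric tensor $T$ of order two or three, the map $T[X-a]$, respectively $T[X-a,X-a]$, is a gradient of norm at most $3|T|$. Note also that a subspace of $\mathbb R^N$ of codimension less than $N/3$ has dimension at least $2r-1$.

(a) Let $R$ be the orthogonal projection onto the symmetric $T$ with $T[X-a]\in I$. Then $\Pi=S-R$ is an orthogonal projection of rank at most $N^2/500$. Averaging over an orthonormal basis of $V$ gives a unit vector $v\in V$ with

$$\sum_i|\Pi(e_i\otimes v)|^2\le3N/500.$$

So the form $u\mapsto|\Pi(u\otimes v)|^2$ has fewer than $N/3$ eigenvalues above $1/4$. Put $T_u=R(u\otimes v)$, so that $|T_u|\le|u|$. On a subspace of dimension at least $r$,

$$\langle T_u[v],u\rangle=|S(u\otimes v)|^2-|\Pi(u\otimes v)|^2\ge|u|^2/4.$$

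Hence $s_r(u\mapsto T_u[y-a])\ge(1/4-\kappa)\tau$, and $\sigma(I,y)\ge(1/4-\kappa)\tau/3\ge\kappa\tau$.

(b) For a subspace $Y\subset\mathcal P$, let $R_Y$ project orthogonally onto the symmetric $T$ with $T[X-a,X-a]\in Y$, and put $\Pi_Y=S-R_Y$. Since $\Pi_J$ has rank at most $N^3/500$, some unit vector $w\in V$ satisfies

$$\sum_{i,j}|\Pi_J(e_i\otimes e_j\otimes w)|^2\le3N^2/500.$$

Let $I$ be admissible and $V'$ large. Then $\Pi_{I\cap J}-\Pi_J$ is an orthogonal projection of rank at most $N^2/500$. So the same sum for $\Pi_{I\cap J}$ is at most $4N^2/500$, and some unit vector $v\in V'$ satisfies

$$\sum_i|\Pi_{I\cap J}(e_i\otimes v\otimes w)|^2\le12N/500.$$

The corresponding form in $u$ has at most $144N/500<N/3$ eigenvalues above $1/12$. Put $T_u=R_{I\cap J}(u\otimes v\otimes w)$. By (A.1), as in (a),

$$s_{2r-1}(u\mapsto T_u[v,w])\ge1/12.$$

The maps $H_u=T_u[X-a,X-a]$ belong to $I\cap J$, and $\|H_u\|_\varepsilon\le3|u|$. For $x$ as in (b) and $y,\tau$ as in (2.3),

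$$H_u(y)-H_u(x)=T_u[y-x,x+y-2a]=2\mu\tau\,T_u[v',w'],$$

where $|v'-v|\le\kappa$ and $|w'-w|\le2\kappa$. This linear map of $u$ therefore has

$$s_{2r-1}\ge2\mu\tau(1/12-4\kappa)\ge\mu\tau/12.$$

By Weyl's inequality $s_{2r-1}(A_1-A_2)\le s_r(A_1)+s_r(A_2)$, one of the maps $u\mapsto H_u(x)$, $u\mapsto H_u(y)$ has $s_r\ge\mu\tau/24$. Thus the maximum in (2.3) is at least $\mu\tau/72\ge\kappa\mu\tau$. ∎

*Proof of Lemma 3.1.* We use a familiar fact from integral geometry: Lebesgue measure has polynomial densities along a smooth family of affine fibres. It suffices to pass (3.1) from length $n$ to length $n-1$, since at length zero we can take $q=1$.

Let $L$ belong to a regular history of length $n-1$. If the next operation is a factorization, or a solve with $\det B\equiv0$ on $L$, there is nothing to prove. Otherwise the answer is the rational map $\pi(F)=B(F)^{-1}b(F)$ on $O=\{F\in L^\circ:\det B(F)\ne0\}$. A read is the case $B=\mathrm{Id}$.

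Each value $y$ of $\pi$ extends the history regularly, with space $L_y=\{F\in L:B(F)y=b(F)\}$. The fibre $L_y\cap O$ has full measure in $L_y$. At its points,

$$d\pi(H)=B(F)^{-1}(\dot b(H)-\dot B(H)y).$$

Hence $\ker d\pi$ is the direction space of $L_y$, and the rank of $d\pi$ is constant on each fibre. Let $e$ be the maximal rank. The set $O'$ where it is attained is open, has full measure in $L$, and is a union of fibres. If $e=0$, then $L_y=L$ and we are done.

Through each point of $O'$ choose a small $e$-dimensional disc $\Sigma\subset O'$, transversal to the fibres, on which $\pi$ is injective and $\ker d\pi$ has a smooth orthonormal frame $\Gamma$. Put

$$\Psi(\xi,v)=\xi+\Gamma(\xi)v\qquad(\xi\in\Sigma,\ v\in\mathbb R^{\dim L-e}).$$

For fixed $\xi$, this parametrizes $L_{\pi(\xi)}$ isometrically. The map $\Psi$ is injective on $\Psi^{-1}(O)$, and its image contains a neighbourhood of $\Sigma$. Only $e$ columns of its derivative depend on $v$, and they are affine in $v$. So its Jacobian determinant is a polynomial $q_\xi$ of degree at most $e$ on $L_{\pi(\xi)}$.

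Countably many discs meet all fibres in $O'$. Replace them by Borel subsets $\Sigma_i$ so that each fibre is met exactly once. With $\phi=\exp(-\|F-\bar F\|_\varepsilon^2/2)$, a change of variables gives, for every Borel $f\ge0$,

$$\int_Lf|q|\phi=\sum_i\int_{\Sigma_i}\Bigl(\int_{L_{\pi(\xi)}}f\,|qq_\xi|\,\phi\Bigr)d\xi .$$

Here $\deg(qq_\xi)\le\operatorname{codim}L+e=\operatorname{codim}L_{\pi(\xi)}$. Take $f=1_E$ and $f=1$, and compare the inner integrals by (3.1). This proves (3.1) for $L$. ∎

## Conclusion

Under $(\mathcal C_1)$ or $(\mathcal C_2)$, the attainable order is determined by the numbers of factorizations and solves. Further evaluations, higher derivatives, weights and randomization cannot raise it above the order obtained by reusing a Jacobian. In particular, the third order two-step methods are optimal for their linear algebra, under $(\mathcal C_1)$, in every dimension $N\ge2$.

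We have not optimized the constant $500$. Runs in a fixed dimension that are long enough to violate both conditions are not covered.
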